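# On the Cost of Canonicity for Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing a canonical form for Sentential Decision Diagrams (SDDs) over a given vtree. The standard choice is the reduced SDD, obtained by compression. It can be exponentially larger than other SDDs for the same function, and one call to Apply can blow it up. This leaves open whether the fault lies with compression or with canonicity itself. We answer this question for both size and time. For size, the fault lies with compression: normalized SDDs have a canonical form that is within a polynomial of the smallest SDD, and in which every node is itself canonical. For time, the fault lies with canonicity: unless P = NP, no canonical form made of DNNFs is both within a polynomial of the reduced SDD and supported by a polytime Apply. If P = NP, our form does have a polytime Apply. Hence, succinct canonical SDDs with a polytime Apply exist if and only if P = NP.

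## 1 Introduction

Sentential Decision Diagrams (Darwiche 2011) were designed to carry two properties of OBDDs (Bryant 1986) over to a more succinct language. One is a polytime Apply function, which combines diagrams by Boolean operators. The other is canonicity, which lets a compiler store each function once and recognize work it has already done.

Van den Broeck and Darwiche (2014) showed that SDDs, as defined, do not offer both at once. General SDDs have a polytime Apply but are not canonical. Reduced SDDs are canonical, but conjoining one with a literal can increase its size exponentially. Their experiments still favored reduced SDDs by a wide margin, which they attributed to the sharing of equivalent nodes.

This negative result concerns one way of selecting a canonical SDD, and a better selection could conceivably avoid it. Two recent languages do combine canonicity with a polytime Apply, but each makes a concession. Tree decision diagrams (TDDs; Capelli et al. 2026) are decomposable circuits, or DNNFs, but can be exponentially larger than SDDs. Algebraic TDDs (ATDDs; de Colnet and Szeider 2026) are at least as succinct as SDDs, but they compute with rational coefficients and are not DNNFs.

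In this paper we consider all canonical forms at once, and prove two results.

First, canonicity costs only a polynomial in size. This would be trivial if only the root had to be canonical, since one could select the first among the smallest SDDs. A compiler that shares nodes needs every node to be the canonical SDD of its own function. We achieve this for normalized SDDs, on every vtree and without complexity assumptions. On the resulting form, Apply, conditioning and singleton forgetting all have outputs of polynomial size.

Second, canonicity has an inherent cost in time. If a canonical form consists of DNNFs, is within a polynomial of the reduced SDD, and has a polytime Apply, then P = NP. The DNNFs need not be deterministic or structured. Conversely, P = NP gives our form a polytime Apply. Thus, unless P = NP, a canonical language with a polytime Apply must make one of the two concessions above.

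## 2 Background

We write **X** for a set of variables, **x** for an instantiation of it, and $f|\mathbf x$ for the conditioning of $f$ on **x**. A Boolean function is identified with its set of models. The word "first" refers to lexicographic order.

### SDDs and DNNFs

A *vtree* $T$ is a full, ordered binary tree whose leaves are $n\ge2$ variables. Node $v$ has the variables $\mathbf X_v$ below it and, if internal, has children $v^l$ and $v^r$. The *right spine* of $v$ consists of $v,v^r,(v^r)^r,\dots$

A *partition* of $f(\mathbf X_v)$ is a set of *elements* $(p_i,s_i)$. The *primes* $p_i$ are consistent, mutually exclusive and exhaustive functions of $\mathbf X_{v^l}$. The *sub* $s_i$ equals $f|\mathbf x$ for every model **x** of $p_i$, so a partition is determined by its primes. It is *compressed* if its subs are distinct.

A *normalized SDD* at a leaf $X$ is one of $\top,\bot,X,\neg X$. At an internal node $v$, it is a partition whose primes and subs are normalized SDDs at $v^l$ and $v^r$. Nodes may be shared, and size is the total number of elements. A general SDD may skip vtree nodes. It can be normalized, with size polynomial in $n$ and its original size, by inserting nodes $\{(\top,\alpha)\}$ and $\{(\alpha,\top),(\neg\alpha,\bot)\}$. An SDD is *reduced* if it is compressed and has no nodes of these two kinds.

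We use three facts from Darwiche (2011):

- The reduced SDD of a function is unique for a given vtree.
- On a *right-linear* vtree, whose left children are all leaves, reduced SDDs are reduced OBDDs.
- A binary Boolean combination of SDDs on a common vtree has an SDD of polynomial size.

We write $\mathrm{sdd}_T(f)$ for the smallest size of an SDD for $f$, and $\mathrm{red}_T(f)$ for the size of its reduced SDD.

A *DNNF* is a circuit of binary ∧ and ∨ gates over literals and constants, in which the two inputs of each ∧ gate share no variables (Darwiche and Marquis 2002). Its size is its number of gates. An SDD of size $s$ is a DNNF of size $O(n+s)$.

### Canonical Forms

A *canonical form* $C$ assigns to each vtree $T$, and each function $f$ of its variables, one DNNF $C_T(f)$ for $f$. This DNNF need not respect $T$. In the following definitions, polynomials are independent of $T$.

- $C$ is *as succinct as SDDs* if $|C_T(f)|\le \mathrm{poly}(n+\mathrm{sdd}_T(f))$. It is *as succinct as reduced SDDs* if the weaker bound $|C_T(f)|\le\mathrm{poly}(n+\mathrm{red}_T(f))$ holds.
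- $C$ has a *polysize Apply* if $|C_T(f\circ g)|\le\mathrm{poly}(n+|C_T(f)|+|C_T(g)|)$ for $\circ\in\{\wedge,\vee\}$.
- The *Apply function* of $C$ maps $T,C_T(f),C_T(g),\circ$ to $C_T(f\circ g)$. To start a compilation, it also supplies the canonical forms of literals and constants. If it can be computed in polynomial time, $C$ has a *polytime Apply*.

A *strongly canonical SDD form* assigns a normalized SDD $C_v(f)$ to each node $v$ of $T$ and each function $f(\mathbf X_v)$, so that every element of $C_v(f)$ has the form $(C_{v^l}(p),C_{v^r}(s))$. We take $C_T$ to be the map at the root. Across all these SDDs, two nodes at the same vtree node are equivalent exactly when they are identical. This is the property behind unique tables (Brace, Rudell, and Bryant 1990), and compressed normalized SDDs have it.

## 3 Size of Strongly Canonical SDDs

We first show that the blowup caused by compression can be avoided.

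**Theorem 1.** *There is a strongly canonical SDD form that is as succinct as SDDs.*

A small SDD is small because its nodes agree on which descendants to share. In a strongly canonical form, a node must select its partition knowing only its own function. Our solution is to perturb each small SDD so that a node with many models identifies the SDD it came from, and can follow that SDD's choices. Nodes with few models are handled separately.

Fix $T$. We encode a normalized SDD, rooted at any vtree node, as a binary list of its nodes. The code has length polynomial in $n$ and the size. A code of length at most $t$ has at most $t$ nodes and $t$ elements, and its sub-SDDs also have codes of length at most $t$. For $t\ge100n$, let $\mathcal S_t$ be the set of codes of length at most $t$.

### Marking an SDD

Let $\alpha\in\mathcal S_t$. We define sets $I_v\subseteq P_v$ of instantiations of $\mathbf X_v$ from the top down, starting with $I_v=\emptyset$ at the root of $\alpha$.

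For each node $g$ of $\alpha$ at $v$, let $O_g$ contain the first $t^2$ models of $g$ outside $I_v$, or all of them if there are fewer. Put $P_v=I_v\cup\bigcup_g O_g$. For each child $u$ of $v$, let $I_u$ be the projection of $P_v$ on $\mathbf X_u$. Each node of $\alpha$ contributes at most $t^2$ points, so $|P_v|\le t^3$.

A *key* $\rho$ assigns a bit $\rho_v(\mathbf z)$ to each $v$ and each $\mathbf z\in P_v\setminus I_v$. We read these bits in a fixed order from a string of length $t^3$, and set $\rho_v=0$ elsewhere. Define a *color* by $c_v=\rho_v$ at leaves and

$$c_v(\mathbf{xy})=\rho_v(\mathbf{xy})\oplus c_{v^r}(\mathbf y)$$

at internal nodes, where **x** and **y** instantiate $\mathbf X_{v^l}$ and $\mathbf X_{v^r}$.

For a node $g$ at $v$ and a bit $b$, let $g^b=g\wedge[c_v=b]$. We call $g^b\setminus I_v$ a *piece* of $g$. A function of $\mathbf X_v$ *imitates* $g^b$ if the two agree outside $I_v$.

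Finally, let $\mathcal N(\alpha,\rho)$ contain all pairs $(u,\phi)$ obtained as follows: take a piece at some $v$ and a node $u$ on the right spine of $v$, and let $\phi$ be the piece conditioned on an instantiation of $\mathbf X_v\setminus\mathbf X_u$.

**Lemma 2.**

*(a) Let $\phi$ imitate $g^b$ at an internal node $v$, let $(p,s)$ be an element of $g$, and let $\mathbf x\models p$. Then $\phi|\mathbf x$ imitates $s^b$. If $\mathbf x\notin I_{v^l}$, then $\phi|\mathbf x=s^b$.*

*(b) $|\mathcal N(\alpha,\rho)|\le t^8$.*

*(c) If $\phi(\mathbf X_u)$ is fixed and has more than $t^4$ models, then a uniform key gives $(u,\phi)\in\mathcal N(\alpha,\rho)$ with probability at most $2t\cdot2^{-t^2}$.*

*Proof.* (a) If $\mathbf x\notin I_{v^l}$ or $\mathbf y\notin I_{v^r}$, then $\mathbf{xy}\notin P_v$. In that case $\rho_v(\mathbf{xy})=0$ and $\phi(\mathbf{xy})=g^b(\mathbf{xy})=s^b(\mathbf y)$.

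(b) Fix a piece $g^b\setminus I_v$ and a node $u\neq v$ on the right spine of $v$. Let **x** instantiate $\mathbf X_v\setminus\mathbf X_u$. Call a spine node $w$ strictly above $u$ *live* if the restriction of **x** to $\mathbf X_w\setminus\mathbf X_u$ extends to a member of $P_w$. If $w$ is not live, then $\rho_w$ vanishes on all extensions of this restriction. If $v$ is not live, no extension of **x** lies in $I_v$.

The conditioned piece is therefore determined by two items:

- the function $g|\mathbf x$, which is computed by a node of $\alpha$;
- the highest live node $w$, if any, with the restriction of **x** to $\mathbf X_w\setminus\mathbf X_u$.

This leaves at most $t(1+nt^3)$ possibilities, a bound that also holds for $u=v$. There are at most $2t$ pieces and $n$ choices of $u$, and $2nt^2(1+nt^3)\le t^8$.

(c) By (a), each member $(u,\phi)$ imitates some $g^b$ at $u$. If $\phi$ has more than $t^4$ models, then $g$ has more than $t^4-t^3$ models outside $I_u$, so $|O_g|=t^2$. The sets $I_u$ and $O_g$ do not depend on the key. Given the key bits below $u$, the values of $g^b$ on $O_g$ are independent and uniform, so they match $\phi$ with probability $2^{-t^2}$. There are at most $2t$ pairs $(g,b)$. ∎

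We select keys by pairwise independent hashing (Carter and Wegman 1979). Pad the codes in $\mathcal S_t$ injectively to $t+1$ bits.

**Lemma 3.** *There is an affine map $H$ over GF(2), from codes to keys, such that each pair $(u,\phi)$ with more than $t^4$ models belongs to $\mathcal N(\alpha,H(\alpha))$ for at most one $\alpha\in\mathcal S_t$.*

*Proof.* A random affine map gives two distinct codes independent uniform keys. Fix the first key, and apply Lemma 2(c) to each of the at most $t^8$ resulting pairs. Summing over pairs of codes, the failure probability is at most $2^{2t+2}\cdot t^8\cdot2t\cdot2^{-t^2}<1$. ∎

Let $H_t$ be the first such map. From now on, $\alpha\in\mathcal S_t$ has the key $H_t(\alpha)$, and we write $\mathcal N_t(\alpha)$ for its set of pairs.

For a node $g$ of $\alpha$ at an internal $v$, let $\Pi(g)$ consist of the consistent pieces of the primes of $g$, together with the instantiations in $I_{v^l}$, viewed as terms. These functions are mutually exclusive and exhaustive, and there are at most $2t+t^3$ of them.

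### Selecting Partitions

*Proof of Theorem 1.* Let $t_1=100n$ and $t_{j+1}=t_j^2$. For an internal node $v$ and a function $f(\mathbf X_v)$, we select a partition by the first applicable rule in the list

$$\text{Base},\ \text{Few}(t_1),\ \text{Marked}(t_1),\ \text{Small}(t_1),\ \text{Few}(t_2),\ \text{Marked}(t_2),\ \text{Small}(t_2),\ \dots$$

- **Base** applies if $f$ is a term, clause or constant. Use the compressed partition. Functions at vtree leaves also count as Base.
- **Few($t$)** applies if $f$ has at most $t^4$ models. Form the decision tree that tests $\mathbf X_{v^l}$ from left to right, stopping early on branches inconsistent with $f$. Use its branches as primes. These are at most $nt^4+1$ terms.
- **Marked($t$)** applies if $(v,f)\in\mathcal N_t(\alpha)$ for some $\alpha\in\mathcal S_t$. This $\alpha$ is unique, since Few($t$) did not apply. Take the first $(g,b)$ in $\alpha$ such that $f$ imitates $g^b$, and use the primes $\Pi(g)$. By Lemma 2(a), they define a partition of $f$.
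- **Small($t$)** applies if some $\alpha\in\mathcal S_t$ rooted at $v$ represents $f$. Take the first such $\alpha$, and use $\Pi(g)$ for its root $g$. These primes refine those of $g$, so they define a partition of $f$.

Some rule always applies, and the choice depends only on $T$, $v$ and $f$. Representing primes and subs recursively thus gives a strongly canonical form.

We now bound its size. Under Base, the descendants at a vtree node $u$ are among four functions: the part of the term or clause over $\mathbf X_u$, its negation, $\top$ and $\bot$. The size is at most $8n$.

For each other rule with parameter $t$, we claim that all descendants use the same rule or an earlier one, and that at most $t^8$ use the same rule.

- Under Few($t$), primes are terms and subs have at most $t^4$ models. Descendants using the same rule are consistent conditionings of $f$ along the right spine. There are at most $nt^4$ of these.
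- Under Marked($t$), every prime and sub is a term or belongs to $\mathcal N_t(\alpha)$. If it also uses Marked($t$), it selects the same $\alpha$ by Lemma 3. By induction, all descendants using this rule belong to $\mathcal N_t(\alpha)$, and Lemma 2(b) applies.
- Under Small($t$), primes are terms or pieces, so they use earlier rules. Subs have codes in $\mathcal S_t$. Descendants using the same rule are conditionings of $f$ along the right spine. Each is computed by a node of $\alpha$, so there are at most $t$.

Each node using the rule has at most $t^5$ elements. Hence, if $B\ge1$ bounds the size of SDDs whose roots use earlier rules, the current rule gives size at most $t^{13}(1+2B)\le t^{14}B$. All rules up to Small($t_j$) therefore give size at most

$$8n\,(t_1\cdots t_j)^{42}\le 8n\,t_j^{84}.$$

If $f$ has a code of length $\lambda$, then Small($t_j$) is applicable for some $t_j\le\max(100n,\lambda^2)$. We can take $\lambda\le\mathrm{poly}(n+\mathrm{sdd}_T(f))$, which proves the theorem. ∎

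General SDDs support Apply, conditioning and singleton forgetting in polytime (Van den Broeck and Darwiche 2014). Theorem 1 therefore bounds the output size of these transformations on our form by a polynomial. All three can have exponential output on reduced SDDs.

**Theorem 4.** *Suppose P = NP. Given $T$ and a Boolean circuit $\Gamma$ for $f$, the SDD of Theorem 1 can be computed in time $\mathrm{poly}(n+|\Gamma|+\mathrm{sdd}_T(f))$. In particular, this form then has a polytime Apply.*

*Proof.* Build the SDD from the top down, keeping a circuit for each node and merging equivalent nodes at the same vtree node. The number of nodes and all parameters $t$ are polynomially bounded. Each circuit is a term, a clause, a constant, or a conditioning of $\Gamma$ or of a piece. A piece has a circuit of size $\mathrm{poly}(t)$, made from $\alpha$ and tables for the sets $I_v$ and the key.

If P = NP, we can check codes for validity, test circuits for equivalence, and list the first $\mathrm{poly}(t)$ models of a circuit in polytime. We can then construct the pieces from $\alpha$ and a key. The property in Lemma 3 and the conditions in the rules are expressed from these tests by a constant number of quantifiers over strings of polynomial length. Hence they too can be decided in polytime, and their first witnesses found. This yields $H_t$ and each partition.

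For Apply, use the circuit $C_T(f)\circ C_T(g)$, whose function has an SDD of polynomial size. ∎

## 4 Complexity of Apply on Canonical Forms

We next show that the assumption P = NP is needed, whichever canonical form is used.

**Theorem 5.** *Let $C$ be a canonical form that is as succinct as reduced SDDs. Either $C$ has no polysize Apply, or its Apply function is NP-hard under polytime Turing reductions. In particular, a polytime Apply implies P = NP. This holds even if $C$ is defined only for vtrees whose root has two right-linear subtrees.*

A canonical output cannot depend on how its function was obtained. If the function has some cheap derivation, the output must be small even when we reach it by an expensive one. The same observation underlies best-possible obfuscation (Goldwasser and Rothblum 2007). To use it, we need functions whose cheap derivations are hard to detect. The following lemma, proved in the appendix, supplies them.

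**Lemma 6.** *For each integer $k\ge1$, there is a polytime algorithm that maps a CNF $\Delta$ to an OBDD for a function $f(\mathbf X)$ and an integer $s\ge\max(2,|\mathbf X|)$, such that:*

*(a) If $\Delta$ is satisfiable, the instantiations of $\mathbf X$ can be divided into at most $s$ disjoint sets, on each of which $f$ is constant. Each set has an OBDD with at most $s$ nodes, in the variable order of the given OBDD.*

*(b) If $\Delta$ is unsatisfiable, every DNNF for $f$ has size greater than $s^k$.*

Exact minimization is known to be NP-hard for related models, such as unambiguous automata (Jiang and Ravikumar 1993) and communication protocols (Hirahara, Ilango, and Loff 2025). Canonical forms need not be minimal, so we need a gap larger than any prescribed polynomial, holding against all DNNFs.

*Proof of Theorem 5.* Suppose $C$ has a polysize Apply. Use Lemma 6, with $k$ to be fixed below. Introduce a variable $W$ and $\lceil\log_2 s\rceil$ variables **Z**. The vtree $T$ has a right-linear left subtree over **X**, in the OBDD's order, and a right-linear right subtree over $W,\mathbf Z$.

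We first compute $C_T(f\wedge W)$. Traverse the OBDD from the bottom up, obtaining each node $(X\wedge f_1)\vee(\neg X\wedge f_0)$ by three calls to Apply, and finally conjoin with $W$. Every function obtained has a reduced SDD of size polynomial in $|\Delta|$. The same then holds for its canonical form, so this is a polytime computation with an oracle for Apply.

Suppose $\Delta$ is satisfiable. Let $p_0,p_1,\dots$ be the nonempty sets in Lemma 6(a), and let $b_i$ be the value of $f$ on $p_i$. As in Van den Broeck and Darwiche (2014) and Bova (2016), we use extra variables to keep subs distinct:

$$h=\bigvee_i p_i\wedge\big((W\wedge b_i)\vee(\neg W\wedge[\mathbf Z=i])\big).$$

This is a compressed partition, so $\mathrm{red}_T(h)=O(s^2)$. Moreover, $n=O(s)$ and $h\wedge W=f\wedge W$. Succinctness and the polysize Apply give

$$|C_T(f\wedge W)|=|C_T(h\wedge W)|\le s^k$$

for a constant $k$ that depends only on $C$. This is the $k$ we use.

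Suppose $\Delta$ is unsatisfiable. Setting $W$ to true and **Z** to any constants turns $C_T(f\wedge W)$ into a DNNF for $f$. Hence $|C_T(f\wedge W)|>s^k$.

Comparing the computed size with $s^k$ therefore decides satisfiability. ∎

Van den Broeck and Darwiche (2014) obtained a polytime Apply for reduced SDDs when all left subtrees have bounded size. The vtrees above violate this condition at only one node.

## 5 Canonicity Together with a Polytime Apply?

We can now state exactly when the two properties can be combined without losing succinctness.

**Theorem 7.** *The following are equivalent.*

1. *P = NP.*
2. *Some strongly canonical SDD form is as succinct as SDDs and has a polytime Apply.*
3. *Some canonical form is as succinct as reduced SDDs and has a polytime Apply.*
4. *Some polytime algorithm maps a vtree and an SDD for it to an equivalent DNNF that depends only on the vtree and the function.*

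*Proof.* Theorems 1 and 4 show that (1) implies (2) and (4). Statement (2) implies (3), which implies (1) by Theorem 5.

Assume (4), and take $f$ and $T$ from the proof of Theorem 5. The given OBDD yields an SDD for $f\wedge W$, on which we run the algorithm. If $\Delta$ is satisfiable, the algorithm produces the same output on the SDD $\{(p_i,b_i\wedge W)\}_i$, which has size $O(s^2)$. The output then has size at most $s^k$, for a $k$ depending only on the algorithm. If $\Delta$ is unsatisfiable, Lemma 6 with this $k$ makes the output larger. Hence (1) holds. ∎

Table 1 places these results among the known ones.

| Language | Canonical | Subset of DNNF | As succinct as SDDs | Polysize Apply | Polytime Apply |
|---|:-:|:-:|:-:|:-:|:-:|
| SDD | • | √ | √ | √ | √ |
| Reduced SDD | √ | √ | • | • | • |
| TDD | √ | √ | • | √ | √ |
| ATDD | √ | • | √ | √ | √ |
| Theorem 1 | √ | √ | √ | √ | iff P = NP |

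*Table 1: Properties for a given vtree, where √ holds and • fails. A language with all five exists if and only if P = NP.*

The difficulty does not lie in recognizing equivalent SDDs. Equivalence can be tested in polytime, and the ATDD is a polytime computable name for each equivalence class. What is hard is to select an SDD, or even a DNNF, from the class. SDDs thus give a natural instance, assuming P ≠ NP, of the gap between complete invariants and canonical forms studied by Fortnow and Grochow (2011).

## 6 Conclusions

We have shown that normalized SDDs can be made strongly canonical at polynomial cost in size, so the known blowups are due to compression. We have also shown that a canonical form within DNNF can be as succinct as reduced SDDs and have a polytime Apply if and only if P = NP.

Our size bound has a large exponent and is not meant for practice. Our hardness result concerns polynomial bounds. It leaves open whether a canonical form within DNNF can have both quasipolynomial overhead and a quasipolynomial-time Apply.

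## Appendix: Proof of Lemma 6

We use three published results.

- For every $\varepsilon>0$, it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^\varepsilon$ from those of chromatic number at least $N^{1-\varepsilon}$ (Feige and Kilian 1998; derandomized by Zuckerman 2007). We call these the *yes case* and the *no case*.
- For every $d$, there is a finite tournament in which, for every set $D$ of at most $d$ vertices, some vertex $a\notin D$ receives an arc from every member of $D$ (Erdős 1963).
- The models of a DNNF of size $S$ over **X** are a union of at most $S$ *balanced rectangles* (Bova et al. 2016). Such a rectangle is a product of sets of instantiations of $\mathbf X_1$ and $\mathbf X_2$, where these partition **X** and each has at least $|\mathbf X|/3$ variables. The partition may vary between rectangles.

Let $G$ be the graph obtained from $\Delta$, with vertex set $V$ and with $\varepsilon\le1/10$ chosen below. We assume that $N$ exceeds any required constant, since smaller instances can be solved directly. We add isolated vertices to make $N$ a power of two. In the no case, the chromatic number still exceeds $2N^{8/9}$.

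For the analysis of the no case, remove independent sets of size at least $N^{1/9}$ for as long as possible. At most $N^{8/9}$ sets are removed. The remaining set $U$ therefore has $q>N^{8/9}$ vertices, and it contains no independent set larger than $q^{1/8}$.

### Finding Simultaneous Edges

**Lemma 8.** *In the no case, let $1\le h\le M$ be constants and $r=16^{2M}$. Let $(x_1,\dots,x_h)$ be a random member of $(U^r)^h$ in which no block $x_i$ takes any value with probability above $q^{-3r/4}$. For large $q$, there are tuples $x,y$ in the support and positions $j_1,\dots,j_h$ such that $x_{i,j_i}$ and $y_{i,j_i}$ are adjacent for every $i$.*

*Proof.* Cut block $i$ into segments of length $r_i=r/16^i$. Call a value of a segment *light* if its probability is at most $q^{-r_i/2}$. A segment has at most $q^{r_i/2}$ other values. Hence at most $q^{r/2}$ values of the block have no light segment, and their total probability is at most $q^{-r/4}$.

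With probability at least $1/2$, then, every block has a light segment. So we can fix one segment $z_i$ in each block such that all are light with probability at least $\beta_1=1/(2r^M)$. Let $Z_1$ contain the tuples $(z_1,\dots,z_h)$ of light values that occur with positive probability.

We construct sets $Z_i$ of light tuples $(z_i,\dots,z_h)$ with probability at least $\beta_i=\beta_1(2rq^2)^{1-i}$. Given $Z_i$, group its members by their *tail* $(z_{i+1},\dots,z_h)$. There are at most $q^{r_i/15}$ tails. Call a tail *good* if two members of its group have adjacent vertices at some common position of $z_i$.

If a tail is not good, the entries at each position form an independent set, so its group has at most $q^{r_i/8}$ members. Since $z_i$ is light, all such groups together have probability at most

$$q^{r_i(1/15+1/8-1/2)}\le q^{-r_i/4}\le q^{-4M}\le\beta_i/2.$$

Assign to each good tail a witnessing position and ordered edge. There are at most $rq^2$ choices. One choice therefore accounts for probability at least $\beta_i/(2rq^2)=\beta_{i+1}$. Let $j_i$ be its position, and let $Z_{i+1}$ contain its tails.

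At the end, $Z_{h+1}$ contains the empty tuple. Extend it backwards to a member of $Z_1$ twice, once using the first endpoint of every chosen edge and once using the second. Both results extend to tuples in the support, and these are $x$ and $y$. ∎

### A Gap for One Variable Partition

Suppose the input bits of a function are grouped into consecutive *fields*. A *box* is a Cartesian product of sets of values, one set for each field.

**Lemma 9.** *For each integer $c\ge1$, there are constants $\varepsilon$ and $r$ such that the following holds with $R=N^r$. From $G$, one can construct in polytime the truth table of a function $g(A,B)$, where $A$ and $B$ each have $m=O(\log N)$ bits, grouped into fields of at most $R^2$ values, and:*

*(a) In the yes case, the inputs can be divided into at most $R^8$ disjoint boxes, on each of which $g$ is constant.*

*(b) In the no case, there is a distribution $\mu$ on the models of $g$ under which every product $\mathcal A\times\mathcal B$ consisting of models has probability at most $R^{-c}$.*

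Coloring has been reduced to rectangle covering before (e.g., Chalermsook et al. 2014). Our construction also draws on unambiguous formulas with hard complements (Göös 2015; Balodis et al. 2021), on cheat sheets (Aaronson, Ben-David, and Kothari 2016), and on the block-fixing argument of Göös et al. (2016).

*Proof.* Take the tournament for $d=19c$, and call its $M>d$ vertices *addresses*. Every address has an outgoing arc. Put $\varepsilon=1/M$ and $r=16^{2M}$. Let $\mathbb F=\mathrm{GF}(r^M)$, and identify its elements with the maps from addresses to $\{1,\dots,r\}$. Let $\kappa$ be least with $|\mathbb F|^\kappa\ge R$.

The inputs are $A=(x,u)$ and $B=(y,w)$. For each address $a$, they contain *blocks* $x_a,y_a\in V^r$ and *cells* $u_a,w_a\in\mathbb F^\kappa$. Each vertex entry and each cell is a field. The inner product $\pi_a=\langle u_a,w_a\rangle$ points to one position in every block.

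Address $a$ *fires* if

- $x_a=y_a$, and
- for every arc $a\to a'$, the vertices at position $\pi_a(a')$ of $x_{a'}$ and $y_{a'}$ are adjacent in $G$.

The function $g$ is true when no address fires.

(a) Fix a proper coloring with at most $N^{1/M}$ colors. Divide the inputs by the colors of all $2rM$ vertex entries, giving at most $R^2$ boxes. Within a box, call $a$ a *candidate* if $x_a$ and $y_a$ have the same color sequence, while $x_{a'}$ and $y_{a'}$ have different sequences for every arc $a\to a'$.

Only a candidate can fire. There is at most one candidate, since any two addresses are joined by an arc. If there is none, $g$ is true on the box. If $a$ is the candidate, divide the box by the values of $x_a,y_a,u_a,w_a$, and then by the at most $2M$ entries to which $\pi_a$ points. This determines $g$. The total number of boxes is at most

$$R^2\cdot R^2\cdot(|\mathbb F|R)^2\cdot N^{2M}\le R^8.$$

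(b) Under $\mu$, choose $x=y$ uniformly from $(U^r)^M$, and choose $u,w$ independently and uniformly. No address fires, since $G$ has no loops. Put $Q=q^r\ge R^{8/9}$. Suppose that $\mathcal A\times\mathcal B$ has probability above $R^{-c}$. We will find a point in it at which an address fires.

The first step controls the cells. Let $\mathcal A_x=\{u:(x,u)\in\mathcal A\}$ and $\mathcal B_x=\{w:(x,w)\in\mathcal B\}$. For at least a fraction $R^{-c}/2$ of all $x\in(U^r)^M$, the product of the densities of these two sets is at least $R^{-c}/2$.

Call $a$ *blocked* at such an $x$ if the projection of $\mathcal A_x$ or $\mathcal B_x$ on cell $a$ has density below $R^{-1/3}$. The density of a set is at most the product of the densities of its projections, so at most $3c$ addresses are blocked. We can therefore select a set $S_1$ of these $x$, all with the same blocked set $D_1$, such that

$$|S_1|\ge Q^MR^{-c}/2^{M+1}\ge Q^{M-2c}.$$

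The second step controls the blocks. Choose a maximal set $D_2$ of addresses whose blocks can be fixed while retaining at least a fraction $Q^{-7|D_2|/8}$ of $S_1$. Let $S_2$ be the retained set. Then

$$Q^{M-|D_2|}\ge|S_2|\ge Q^{M-2c-7|D_2|/8},$$

so $|D_2|\le16c$. By maximality, fixing any two further blocks retains less than a fraction $Q^{-7/4}$ of $S_2$.

The tournament has an address $a\notin D_1\cup D_2$ with no arc into $D_1\cup D_2$. Fix block $a$ to its most frequent value in $S_2$, which retains at least a fraction $1/Q$. Under the uniform distribution on what remains, each block $a'$ with $a\to a'$ takes every value with probability at most $Q^{-3/4}$. Lemma 8 now gives $x,y\in S_2$ with $x_a=y_a$, and with an edge at some position of each such block. Let $\pi\in\mathbb F$ point to these positions.

It remains to obtain $\pi_a=\pi$. Let $E$ and $E'$ be the projections of $\mathcal A_x$ and $\mathcal B_y$ on cell $a$. Since $a$ is not blocked,

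$$|E||E'|\ge|\mathbb F|^{2\kappa}R^{-2/3}\ge|\mathbb F|^\kappa R^{1/3}>|\mathbb F|^{\kappa+2}.$$

For each nontrivial additive character $\psi$ of $\mathbb F$, orthogonality and Cauchy–Schwarz give

$$\Big|\sum_{e\in E,\,e'\in E'}\psi(\langle e,e'\rangle)\Big|\le\sqrt{|E||E'||\mathbb F|^\kappa}.$$

The number of pairs with inner product $\pi$ is thus at least $|E||E'|/|\mathbb F|-\sqrt{|E||E'||\mathbb F|^\kappa}>0$. Extend one such pair to $u\in\mathcal A_x$ and $w\in\mathcal B_y$. Address $a$ fires at $((x,u),(y,w))\in\mathcal A\times\mathcal B$. ∎

### A Gap for All DNNFs

A DNNF need not separate $A$ from $B$. Arenas et al. (2026) use a linear encoding to transfer lower bounds from one variable partition to all DNNFs. We use a different linear encoding, which also preserves the small OBDDs of boxes.

*Proof of Lemma 6.* Put $L=19k$ and apply Lemma 9 with $c=L^3$. Let $\ell=L^2\log_2R$ and $s=R^{9L^2}$.

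Take $L^2$ input pairs $(A^{ij},B^{ij})$, for $1\le i,j\le L$. Arrange them into $L$ *row strings* $A^{i1}\cdots A^{iL}$ and $L$ *column strings* $B^{1j}\cdots B^{Lj}$. Represent each string by $\ell$ *shares*. A share has $Lm$ data bits followed by one check bit, and the string is the bitwise XOR of the data bits of its shares.

The variables **X** are the bits of all $2L\ell$ shares, so $|\mathbf X|=O(\log^2N)\le s$. An instantiation is *valid* if every share has even parity. Define

$$f=\text{valid}\wedge\bigwedge_{i,j}g(A^{ij},B^{ij}).$$

Order **X** string by string, and within a string position by position. Suppose a function of the decoded strings has a leveled OBDD of width $\omega$. Its conjunction with "valid" then has width at most $2^{\ell+1}\omega+1$ over **X**. Besides the original state, one stores the $\ell$ running parities and the XOR at the current position, and adds a rejecting state. There are only $O(\log N)$ decoded bits, so applying this to their full decision tree constructs an OBDD for $f$ in polytime.

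(a) In the yes case, take the invalid instantiations as one set. Divide the valid ones by the boxes of Lemma 9(a) that contain their $L^2$ pairs. This gives at most $R^{8L^2}+1\le s$ sets, with $f$ constant on each. A product of boxes has width at most $R^2+1$ over the decoded strings, since its fields can be checked one at a time. Each set therefore has an OBDD with $O(|\mathbf X|\,R^{L^2+2})\le s$ nodes.

(b) In the no case, draw the $L^2$ pairs independently from $\mu$, and then draw a uniform valid encoding of them. The result is a model of $f$. If any one share of each string is omitted, the remaining shares are independent uniform strings of even parity, and they are independent of the pairs.

Consider a nonempty balanced rectangle of models, with sides $\mathbf X_1$ and $\mathbf X_2$. Call a share *split* if it has variables on both sides.

Suppose at least a third of the shares are split. Validity forces the parity of the $\mathbf X_1$-part of each share to be constant on the rectangle. For a uniform split share of even parity, this parity is a uniform bit. After omitting one share per string, we find that the rectangle has probability at most

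$$2^{-(2L\ell/3-2L)}\le2^{-L\ell/2}=R^{-L^3/2}.$$

Suppose instead that fewer than a third are split. All shares have the same length, so by balance each side contains a whole share. Also, some row share and some column share are unsplit. Hence some row share and some column share lie wholly on opposite sides, since otherwise all unsplit shares would lie on one side. Say they belong to row $i$ and column $j$.

Condition on all other shares and on all pairs other than $(A^{ij},B^{ij})$. This pair still has distribution $\mu$. One side is now a function of $A^{ij}$, and the other is a function of $B^{ij}$. Membership in the rectangle thus becomes membership in a product consisting of models of $g$. By Lemma 9(b), its probability is at most $R^{-L^3}$.

In both cases the probability is at most $R^{-L^3/2}$. Every DNNF for $f$ therefore has size at least $R^{L^3/2}=s^{L/18}>s^k$. ∎
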